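# The Price of Stagewise Factorization in Preference-Adaptive Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-adaptive treatment regime can be built by forecasting, at each of $K$ visits, the outcome vector under each treatment, and judging these forecasts by the current posterior of the patient's preference. This factorization is exact at the last decision but not at earlier ones. We determine how much it can cost. Among regimes that never reject a forecast known with certainty to be better, we find the exact minimax regret for every $K$. If the questionnaires supply $I$ nats of preference information, it is asymptotically $\sin(\min\{\sqrt{KI/2},\pi/2\})$ on a unit utility scale. With a fixed number of outcomes, the dependence on $K$ can be removed. We construct weights that stay within $\delta$ posterior standard deviations of the posterior mean and have expected total movement at most $(1/\delta+3\delta/2)\operatorname{tr}\Sigma_1^{1/2}$, where $\Sigma_1$ is the initial covariance. This holds for every prior, likelihood and horizon, and the leading term is sharp. The resulting policy gives matching upper and lower regret bounds in the horizon, dimension, tolerance and posterior spread.

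## 1. Introduction

A patient with chronic back pain who returns for a new treatment decision might be shown the pain, function and mood to be expected under each option. Questionnaires completed so far indicate how much each outcome matters to this patient. It then seems reasonable to recommend the option with the best weighted forecast, and hard to defend an option whose forecast the patient clearly likes less.

Butler et al. (2018) developed this approach for one decision. Multi-stage methods include the tree-based procedure of Zhong and Wang (2026) and the Latent Utility Q-Learning (LUQ-Learning) of Zitovsky et al. (2023). LUQ-Learning rests on a factorization of expected utility into the posterior mean preference and the conditional mean outcome. Its main algorithm uses the factorization only at the last stage, where it is valid. Its modal and robust policies use it at every stage. Before the last stage the factorization fails, because later treatments respond to later questionnaires. Example 2.1 shows that the stated $\epsilon$-optimality guarantees for these two policies fail with it.

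This raises a question beyond those two policies: **how good can any regime be if its decisions must agree with its own stagewise forecasts?** The question also applies to vector-valued dynamic programming, such as successor features (Barreto et al., 2017), when the reward weights are learned during the episode.

Two lines of work are closest. First, planning with changing weights is time-inconsistent (Strotz, 1955), and Lattimore and Hutter (2011) bound the loss from changing discount weights by their total movement. Our weights form a martingale. The expected $\ell_1$ movement of a $K$-step martingale of probabilities on $d$ points can have order $\sqrt K$ (Mertens and Zamir, 1977) and is at most $\sqrt{2K\log d}$ (Neyman, 2013). These results suggest an upper bound for one policy, but give neither an exact regret nor a lower bound over policies.

Second, tracking within a tolerance has been studied for scalar paths through truncated variation (Łochowski and Miłoś, 2013), and for convex sets through convex body chasing. Bubeck et al. (2020) bound the movement when the sets are nested, which credible regions need not be. For arbitrary convex sets, Sellke (2020) and Argue et al. (2020) compete with the best path in hindsight, but do not bound that path's length.

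We make three contributions. Theorem 4.1 gives the exact minimax regret when the number of outcomes is unrestricted. Theorem 4.2 shows that Bayesian credible ellipsoids can be tracked with movement bounded independently of the horizon. Theorems 4.3 and 4.4 turn this into a horizon-free policy and determine the minimax regret, up to universal constants, for every number of outcomes.

Sections 2 and 3 give the setup and assumptions, and Section 4 the methods and guarantees. Section 5 specializes to three outcomes, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2. Notation and Setup

There are $K\ge2$ decisions and $d\ge2$ outcomes. Before decision $k$ we observe covariates $\mathbf X_k$ and questionnaire answers $\mathbf W_k$. The histories are $\mathbf H_1=(\mathbf X_1,\mathbf W_1)$ and $\mathbf H_{k+1}=(\mathbf H_k,A_k,\mathbf X_{k+1},\mathbf W_{k+1})$. The action $A_k$ lies in a finite set that may depend on $\mathbf H_k$. The utility is $\mathbf E^\top\mathbf Y$, where $\mathbf Y$ is the final outcome vector and the latent preference $\mathbf E$ lies in the probability simplex. We condition on $\mathbf H_1$ throughout, write $\mathbb E_k$ for expectation given $\mathbf H_k$, and write $|\cdot|$ for the Euclidean norm.

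A regime $\pi$ maps histories to actions and has value $V_k^\pi=\mathbb E_k^\pi[\mathbf E^\top\mathbf Y]$. Let $\pi^{\rm opt}$ be the optimal regime given by backward induction, and put $\operatorname{Reg}(\pi)=V_1^{\rm opt}-V_1^\pi$. The benchmark therefore sees the same questionnaires as $\pi$ and does not observe $\mathbf E$. Define
$$
p_k=\mathbb E_k\mathbf E,\qquad \Sigma_k=\operatorname{Cov}(\mathbf E\mid\mathbf H_k),\qquad S_k=\Sigma_k^{1/2},\qquad \mathcal U_k=\{p_k+S_kz:|z|\le\delta\}.
$$

The *forecast* $y_k^\pi(a)$ is the conditional mean of $\mathbf Y$ given $\mathbf H_k$ when $a$ is taken now and $\pi$ is followed afterwards. Writing $v_k^\pi=y_k^\pi(\pi_k)$, we have
$$
y_K^\pi(a)=\mathbb E[\mathbf Y\mid\mathbf H_K,a],\qquad y_k^\pi(a)=\mathbb E[v_{k+1}^\pi\mid\mathbf H_k,a]. \tag{1}
$$
Any rule for choosing among forecasts defines a regime through (1). We consider three such rules, the last two due to Zitovsky et al. (2023).

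- The *plug-in policy* maximizes $p_k^\top y_k^\pi(a)$.
- The *robust policy* maximizes the minimum of $e^\top y_k^\pi(a)$ over the simplex points $e\in\mathcal U_k$.
- The *modal policy* takes the action most often best for a posterior draw of $\mathbf E$.

For $\delta\in[0,\infty]$, call $\pi$ **$\delta$-faithful** if, at every history and for every feasible action $a$,
$$
p_k^\top c\le\delta\sqrt{c^\top\Sigma_kc},\qquad\text{where } c=y_k^\pi(a)-v_k^\pi, \tag{2}
$$
with $\infty\cdot0=0$. Such a regime never rejects a forecast that is better by more than $\delta$ posterior standard deviations. We call the weakest case, $\delta=\infty$, simply **faithful**. It constrains only comparisons that involve no preference uncertainty.

The plug-in policy is $0$-faithful. The robust policy is $\delta$-faithful, since a violation of (2) makes $e^\top c$ positive throughout $\mathcal U_k$. With at most $m$ actions, the modal policy satisfies $P(\mathbf E^\top c\le0\mid\mathbf H_k)\ge1/m$, so it is $\sqrt{m-1}$-faithful by Cantelli's inequality.

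**Example 2.1.** Let $d=K=2$. The preference is $(1,0)$ or $(0,1)$ with equal probability, and $\mathbf W_2$ reveals it. At stage 1 the patient can settle for $\mathbf Y=(0.51,0.51)$, or wait and then choose between $(1,0)$ and $(0,1)$. Waiting has value $1$ but forecast $(0.5,0.5)$. Every faithful regime therefore settles and has regret $0.49$, whereas Corollaries 4.4 and 4.5 of Zitovsky et al. (2023) give the bound zero. The forecast is the same if the second action is uniformly randomized, so the example also applies when forecasts are computed under the trial's randomization.

## 3. Assumptions

We work at the population level under the following conditions.

- **(A1) Sequential model.** A model specifies the law of $\mathbf E$, the law of $(\mathbf X_{k+1},\mathbf W_{k+1})$ given $(\mathbf H_k,A_k,\mathbf E)$, and the law of $\mathbf Y$ given $(\mathbf H_K,A_K,\mathbf E)$. These laws do not depend on the regime.
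- **(A2) Preference independence.** $\mathbf X_{k+1}\perp\mathbf E\mid\mathbf H_k,A_k$ and $\mathbf Y\perp\mathbf E\mid\mathbf H_K,A_K$.
- **(A3) Standardized outcomes.** $\mathbf Y\in[0,1]^d$.

Under (A1), the posterior at a given history does not depend on the regime, and $(p_k)$ is a martingale under every regime. Statements about histories are understood almost surely under every regime. Condition (A2) is the independence assumption of LUQ-Learning. It gives $\mathbb E[\mathbf E^\top\mathbf Y\mid\mathbf H_K,a]=p_K^\top y_K^\pi(a)$. As in that framework, earlier answers may affect later outcomes. We assume no parametric form, and all models in our regret lower bounds are finite.

## 4. Methodology and Theoretical Guarantees

### 4.1 The Exact Price of Factorization

Define the *preference information* of a model by
$$
\mathcal I=\sup_\pi\mathbb E^\pi\,\mathrm{KL}(p_K\|p_1).
$$
If an outcome index is drawn with probabilities $\mathbf E$, then $\mathcal I$ is the largest mutual information between that index and $\mathbf H_K$. Write $\mathrm{kl}(g\|f)$ for the divergence between Bernoulli laws. Let $\rho_K(I)$ be the supremum of $f_K-f_0$ over sequences $0\le f_0\le\dots\le f_K\le1$ such that
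$$
\mathrm{kl}(f_0\|f_1)\le I,\qquad \sum_{k=1}^{K-1}\mathrm{kl}(f_{k+1}\|f_k)\le I. \tag{3}
$$
This is a convex program in $K+1$ variables.

**Theorem 4.1 (Exact Minimax Regret).** *Let $K\ge2$ and $I>0$.*

*(a) In every model with $\mathcal I\le I$, the plug-in policy has regret at most $\rho_K(I)$. Moreover, $\rho_K(I)\le(1+\sqrt{K-1})\sqrt{I/2}$.*

*(b) For each $\eta>0$, there is a model with finitely many outcomes and $\mathcal I\le I$ in which every faithful regime has regret at least $\rho_K(I)-\eta$.*

*(c) As $K\to\infty$,*
$$
\sup_{I>0}\Big|\rho_K(I)-\sin\Big(\min\Big\{\sqrt{KI/2},\,\pi/2\Big\}\Big)\Big|\to0 .
$$

Part (b) covers regimes designed with full knowledge of the model. Hence the plug-in policy is exactly minimax, and no faithful adjustment for uncertainty improves its worst case. In the model constructed for (b), every preference in the posterior support agrees on every comparison of forecasts.

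By (c), about $\pi^2/(2K)$ nats suffice to force a value near $0$ when a value near $1$ is attainable. In contrast, the regime that keeps the weights $p_1$ forever has regret at most $\sqrt{2I}$, as shown after the proof of (a). Faithful use of the later questionnaires can thus be much worse than never updating the weights.

The effect is visible at moderate horizons. The sequence $f_0=0.25$, $f_k=0.35+0.05k$ gives $\rho_8(0.05)\ge0.5$, while $\sqrt{2I}<0.32$ for $I=0.05$.

### 4.2 Horizon-free Variations

The construction in Theorem 4.1 uses a new direction of preference at each visit. When $d$ is fixed, directions must be reused, and a regime can protect itself by ignoring small revisions of the posterior. Algorithm 1 does this with a proximal step, in the spirit of smoothed online optimization (Chen et al., 2018).

> **Algorithm 1: Lazy LUQ-Learning, with tolerance $0<\delta<\infty$**
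>
> 1. Set $w_1=p_1$ and $z_1=0$.
> 2. For $k=2,\dots,K$, compute along the patient's history
> $$z_k\in\arg\max_{|z|\le\delta}\Big\{z^\top(w_{k-1}-p_k)-\tfrac12z^\top S_kz\Big\},\qquad w_k=p_k+S_kz_k, \tag{4}$$
> taking the maximizer of least norm.
> 3. For $k=K,\dots,1$, compute the forecasts by (1) and choose $\pi_k^{\rm lazy}\in\arg\max_aw_k^\top y_k^{\rm lazy}(a)$.

By construction $w_k\in\mathcal U_k$, and $w_k=w_{k-1}$ whenever $w_{k-1}\in\mathcal U_k$. The next result concerns only these weights and is not specific to treatment regimes.

**Theorem 4.2 (Tracking Credible Ellipsoids).** *Let $\mathbf E$ be any square-integrable random vector in $\mathbb R^d$. Define $p_k$, $S_k$ and $\mathcal U_k$ from any filtration whose first $\sigma$-field is trivial.*

*(a) For every $K$ and $0<\delta<\infty$, the weights (4) satisfy*
$$
\mathbb E\sum_{k=1}^{K-1}|w_{k+1}-w_k|\le\Big(\frac1\delta+\frac{3\delta}2\Big)\operatorname{tr}\Sigma_1^{1/2}.
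$$

*(b) For every covariance matrix $\Sigma_1$ and all $\delta,\eta>0$, there are a vector with this covariance, a filtration and a horizon for which every adapted selection $w_k\in\mathcal U_k$ has expected total movement at least $\delta^{-1}\operatorname{tr}\Sigma_1^{1/2}-\eta$.*

The ellipsoids may move, rotate and expand. The proof charges all these changes to the expected decrease of $\operatorname{tr}\Sigma_k^{1/2}$. Related matrix potentials appear in adaptive gradient methods (Duchi et al., 2011) and stochastic localization (Eldan, 2013).

**Theorem 4.3 ($\epsilon$-Optimality of the Lazy Policy).** *Let $M=\sqrt d/2$. The lazy policy is $\delta$-faithful, and at every stage and history*
$$
V_k^{\rm opt}-V_k^{\rm lazy}\le M\Big(\frac1\delta+1+3\delta\Big)\operatorname{tr}\Sigma_k^{1/2}.
$$

The bound involves only the current posterior, with no sum over future stages. It shrinks to zero as the posterior concentrates, a property that weights frozen at $p_1$ do not have.

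To state optimality, let $\mathcal R(K,d,s,\delta)$ be the supremum, over models with $d\operatorname{tr}\Sigma_1\le s^2$, of the infimum of the regret over $\delta$-faithful regimes. Here $s$ bounds the root mean square standard deviation of the preference weights, in units of the average weight $1/d$.

**Theorem 4.4 (Minimax Regret in Every Dimension).** *For $K,d\ge2$, $s>0$ and $\delta\in[0,\infty]$, put*
$$
r=\min\Big\{1,\;s\sqrt K,\;\frac{s\sqrt d}{\min(\delta,1)}\Big\}.
$$
*Then $r/140\le\mathcal R(K,d,s,\delta)\le5r/2$. The upper bound holds for the plug-in policy if $K\min(\delta,1)^2\le d$, and otherwise for the lazy policy with tolerance $\min(\delta,1)$. The lower bound needs only two actions per stage.*

### 4.3 Policy Implementation in Practice

If recommendations need not agree with stagewise forecasts, scalar backward induction as in the main algorithm of Zitovsky et al. (2023) is optimal, and our lower bounds do not affect it. If agreement is required, for example in a decision aid, Theorem 4.4 selects between the plug-in and lazy policies using only $K$, $d$ and $\delta$.

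**Remark 4.1 (Computation).** If $w_{k-1}\notin\mathcal U_k$, then $z_k=(S_k+\lambda I_d)^{-1}(w_{k-1}-p_k)$, where $\lambda>0$ solves $|z_k|=\delta$. Each update needs one eigendecomposition and one scalar root search.

**Remark 4.2 (Range of the Weights).** Since $S_k\mathbf 1=0$, the weights sum to one. They can have negative entries when $\mathcal U_k$ extends beyond the simplex. This affects neither (2) nor the regret bound.

## 5. Application to the BEST Study

The simulations of Zitovsky et al. (2023), modeled on the Biomarkers for Evaluating Spine Treatments (BEST) trial, use three outcomes and examine the effect of trajectory length. In that dimension the policies separate as follows.

**Corollary 5.1 (Effect of Trajectory Length).** *Let $d=3$, $s>0$ and $0<\delta\le1$, and consider models with $3\operatorname{tr}\Sigma_1\le s^2$. For every $K\ge2$:*

*(a) The lazy policy has regret at most $4s/\delta$ in every such model.*

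*(b) The plug-in and robust policies each have regret at least $\min\{1,s\sqrt K\}/48$ in some such model.*

*(c) The modal policy has regret at least $\min\{1,sK\}/48$ in some such model.*

The robust and lazy policies are built from the same ellipsoids, but only the lazy policy is protected against long horizons. Part (c) is an instance of agenda manipulation through a majority cycle (McKelvey, 1976). These are worst-case statements. We report no simulations and do not claim that the BEST population attains the lower bounds.

## 6. Discussion

Requiring decisions to agree with stagewise forecasts has a price that depends on how many times preference information arrives, as well as on how much arrives. With an unrestricted number of outcomes, the price is exactly $\rho_K(I)$. With $d$ outcomes and tolerance $\delta\le1$, the effective horizon is $\min(K,d/\delta^2)$.

Several questions remain. Our results assume the true posterior and transition laws, so estimation error is not covered. The constants in Theorem 4.4 are not sharp. Its lower bound also lets earlier answers affect the outcome of stopping. The limit in Theorem 4.1(c) survives when such effects are excluded, as noted in the proof, but we do not know the corresponding rate for fixed $d$.

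---

# Supplementary Material

## S1. Proof of Theoretical Results

The regret lower bounds use stopping problems that unravel backwards, as in the centipede game (Rosenthal, 1981). These models have no covariates. After stopping, actions have no effect and, unless stated otherwise, nothing more is learned.

### S1.1 The Exact Price of Factorization

We use the following consequence of the log-sum inequality and the joint convexity of $\mathrm{kl}$. For jointly distributed probability vectors $p,q$ and a random $v\in[0,1]^d$,
$$
\mathrm{kl}\big(\mathbb E\,p^\top v\,\big\|\,\mathbb E\,q^\top v\big)\le\mathbb E\,\mathrm{KL}(p\|q). \tag{5}
$$
The entropy telescoping in (a) and the product form in (b) follow Neyman (2013).

**Proof of Theorem 4.1(a).** Let $v_k$ and $y_k$ refer to the plug-in policy. Evaluate them along histories generated by $\pi^{\rm opt}$, and set
$$
g_k=\mathbb E^{\rm opt}[p_k^\top v_k],\qquad g_k'=\mathbb E^{\rm opt}[p_k^\top v_{k+1}].
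$$
Since $p_k^\top v_k\ge p_k^\top y_k(A_k)$, equation (1) gives $g_k\ge g_k'$ for $k<K$, and (A2) gives $g_K\ge V_1^{\rm opt}$.

By the martingale property, $\mathbb E\,\mathrm{KL}(p_{k+1}\|p_k)$ is the expected drop in entropy from $p_k$ to $p_{k+1}$. These drops telescope, so (5) yields
$$
\sum_{k=1}^{K-1}\mathrm{kl}(g_{k+1}\|g_k')\le\mathbb E^{\rm opt}\mathrm{KL}(p_K\|p_1)\le I.
$$
Put $f_k=\max_{1\le i\le k}g_i$. If $f_{k+1}>f_k$, then $g_k'\le f_k<f_{k+1}=g_{k+1}$, and hence $\mathrm{kl}(f_{k+1}\|f_k)\le\mathrm{kl}(g_{k+1}\|g_k')$. If $f_{k+1}=f_k$, the left side is zero. Thus the second constraint in (3) holds.

Along the plug-in policy's own histories,
$$
V_1^{\rm plug}=\mathbb E^{\rm plug}[p_K^\top v_K],\qquad f_1=p_1^\top v_1=\mathbb E^{\rm plug}[p_1^\top v_K].
$$
By (5), $f_0=\min(V_1^{\rm plug},f_1)$ satisfies the first constraint. The regret is therefore at most $f_K-f_0\le\rho_K(I)$. The explicit bound follows from Pinsker's inequality, $\mathrm{kl}(g\|f)\ge2(g-f)^2$, and Cauchy–Schwarz. ∎

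The same use of (5) gives $|V_1^\pi-\mathbb E^\pi[p_1^\top\mathbf Y]|\le\sqrt{I/2}$ for every regime. A regime maximizing $\mathbb E^\pi[p_1^\top\mathbf Y]$ therefore has regret at most $\sqrt{2I}$.

**Proof of Theorem 4.1(b).** The feasible set in (3) is convex. It contains a strictly increasing sequence near $1/2$ for which both constraints are slack. Mixing a near-optimal sequence with this one and perturbing, we obtain feasible rationals $0<f_0<\dots<f_K<1$ with $f_K-f_0>\rho_K(I)-\eta$. Let $N$ be a common denominator.

*Preferences.* Index the outcomes by $j=(j_0,\dots,j_{K-1})\in\mathbb Z_N^K$. An arc is a set of cyclically consecutive elements of $\mathbb Z_N$. Let $q_{B,f}$ be the distribution that spreads mass $f$ uniformly on the arc $B$ and mass $1-f$ uniformly off it. Its divergence from the uniform distribution is $\mathrm{kl}(f\,\|\,\#B/N)$.

Take independent, uniformly positioned arcs with $\#B_0=Nf_1$ and $\#B_k=Nf_k$ for $1\le k<K$. Set
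$$
\mathbf E=q_{B_0,f_0}\otimes q_{B_1,f_2}\otimes\dots\otimes q_{B_{K-1},f_K}.
$$
The mean of each factor is uniform, by rotation invariance.

*Treatments.* Fix $\theta\in(0,1)$.

- Continuing at stage $k<K$ reveals $\mathbf W_{k+1}=B_k$.
- Stopping at stage 1 reveals $\mathbf W_2=B_0$ and gives $Y_j=\theta\,1\{j_0\in B_0\}$.
- At stage $k\ge2$ one may stop with any arc $B$ of size $Nf_{k-1}$, which gives $Y_j=\theta^k1\{j_{k-1}\in B\}$. Stopping is compulsory at stage $K$.

The outcome is a function of $(\mathbf H_K,A_K)$, so (A2) holds. The posterior mean is the product of the revealed factors and uniform factors. Hence $\mathrm{KL}(p_K\|p_1)$ is either $\mathrm{kl}(f_0\|f_1)$ or a partial sum of the series in (3), and $\mathcal I\le I$.

*Faithful regimes.* We show by backward induction that at each stage $k\ge2$ a faithful regime stops with the arc $B_{k-1}$. The forecast for stopping with $B$ has utility $\theta^kq_{B_{k-1},f_k}(B)$, which is known at stage $k$. Because $f_k>f_{k-1}$, this is uniquely maximized at $B=B_{k-1}$, with value $\theta^kf_k$.

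If $k<K$, the induction hypothesis shows that continuing has forecast $\theta^{k+1}f_k\mathbf 1$, since each point belongs to $B_k$ with probability $f_k$. Its utility is the constant $\theta^{k+1}f_k<\theta^kf_k$. All these utilities have zero posterior variance, so (2) forces the claimed action.

At stage 1, stopping has forecast $\theta f_1\mathbf 1$ and continuing has forecast $\theta^2f_1\mathbf 1$. A faithful regime therefore stops, and its true value is $\theta f_0$. Continuing to stage $K$ and then choosing $B_{K-1}$ has value $\theta^Kf_K$. Taking $\theta$ close to $1$ completes the proof. ∎

If stopping at stage 1 instead gives the constant outcome $\theta f_1\mathbf 1$, then answers affect neither outcomes nor available actions. The lower bound falls by $f_1-f_0\le\sqrt{I/2}$, which is negligible when $I=O(1/K)$.

**Proof of Theorem 4.1(c).** Fix $\tau>0$ and let $I=\tau/K$. Put $\phi(f)=\arcsin\sqrt f$. For $f,g\in[\eta,1-\eta]$, Taylor expansion gives
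$$
\mathrm{kl}(g\|f)=2\{\phi(g)-\phi(f)\}^2\{1+O_\eta(|g-f|)\}. \tag{6}
$$

For the upper bound, take a feasible sequence. Its steps are at most $\sqrt{I/2}=o(1)$. Clip $f_1,\dots,f_K$ to $[\eta,1-\eta]$. This increases no divergence and reduces $f_K-f_1$ by at most $2\eta$. For the clipped sequence, (6) and Cauchy–Schwarz give
$$
\Lambda:=\phi(f_K)-\phi(f_1)\le\sqrt{\tau/2}+o(1).
$$
Also $\Lambda\le\pi/2$ and $f_K-f_1=\sin\Lambda\,\sin\{\phi(f_K)+\phi(f_1)\}\le\sin\Lambda$. Let $K\to\infty$ and then $\eta\to0$.

For the lower bound, fix $0<\Lambda<\min\{\sqrt{\tau/2},\pi/2\}$. Space the angles $\phi(f_1),\dots,\phi(f_K)$ equally from $\pi/4-\Lambda/2$ to $\pi/4+\Lambda/2$, and set $f_0=f_1$. By (6), the sum in (3) is $(2+o(1))\Lambda^2/K$, which is at most $I$ for large $K$. Moreover $f_K-f_0=\sin\Lambda$.

This proves convergence for each $\tau$. The functions $\tau\mapsto\rho_K(\tau/K)$ are nondecreasing with values in $[0,1]$, and their limit increases continuously from $0$ to $1$. The convergence is therefore uniform. ∎

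### S1.2 Horizon-free Variations

**Lemma S1.** *In the setting of Theorem 4.2, let $\Psi_k=\frac12z_k^\top S_kz_k$. Then*
$$
\mathbb E_k\big[\delta|w_{k+1}-w_k|+\Psi_{k+1}\big]\le\Psi_k+\big(1+\tfrac32\delta^2\big)\big(\operatorname{tr}S_k-\mathbb E_k\operatorname{tr}S_{k+1}\big).
$$

**Proof.** Write $S=S_k$, $D=S_{k+1}-S$ and $\Delta=p_{k+1}-p_k$. Let $S^+$ be the pseudoinverse of $S$, and put $G=(S^+)^{1/2}$. The law of total covariance says that
$$
S^2=\mathbb E_k\big[(S+D)^2+\Delta\Delta^\top\big]. \tag{7}
$$
We draw three consequences.

First, if $Sx=0$, then $Dx=0$ and $\Delta^\top x=0$ almost surely. So $\Delta$ and the columns of $D$ lie in the range of $S$.

Second, multiply (7) by $S^+$ and take traces. The first consequence gives $\operatorname{tr}(S^+SD)=\operatorname{tr}(S^+DS)=\operatorname{tr}D$, and so
$$
\mathbb E_k\big[|G\Delta|^2+\|GD\|_F^2\big]=-2\,\mathbb E_k\operatorname{tr}D. \tag{8}
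$$

Third, $(\mathbb E_kS_{k+1})^2\preceq\mathbb E_k[S_{k+1}^2]\preceq S^2$. The square root is operator monotone, so $-\mathbb E_kD\succeq0$.

Now put $z=z_k$ and $z'=z_{k+1}$. The optimality conditions for (4) give $w_k-w_{k+1}=\lambda z'$, with $\lambda\ge0$ and $\lambda(|z'|-\delta)=0$. Hence $z'^\top(w_k-w_{k+1})=\delta|w_{k+1}-w_k|$. Since $w_k-w_{k+1}=Sz-\Delta-(S+D)z'$,
$$
\delta|w_{k+1}-w_k|+\Psi_{k+1}=z'^\top(Sz-\Delta)-\tfrac12z'^\top(S+D)z'.
$$
With $h=z'-z$ and $u=(z+z')/2$, the right side equals
$$
\Psi_k-z^\top\Delta-\tfrac12z^\top Dz-h^\top(\Delta+Du)-\tfrac12h^\top Sh. \tag{9}
$$
The vector $\Delta+Du$ lies in the range of $S$, and $|u|\le\delta$. Completing the square in $h$ and applying Cauchy–Schwarz bounds the last two terms of (9) by
$$
\tfrac12|G(\Delta+Du)|^2\le\tfrac12(1+\delta^2)\big(|G\Delta|^2+\|GD\|_F^2\big).
$$
By (8), this bound has conditional mean $(1+\delta^2)(-\mathbb E_k\operatorname{tr}D)$.

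Finally, $z$ is known at stage $k$, so $\mathbb E_k[z^\top\Delta]=0$. Since $-\mathbb E_kD\succeq0$, we also have $-\frac12z^\top(\mathbb E_kD)z\le\frac12\delta^2(-\mathbb E_k\operatorname{tr}D)$. Taking expectations in (9) proves the lemma. ∎

**Proof of Theorem 4.2.** For (a), sum Lemma S1 over $k$ and use $\Psi_1=0$, $\Psi_K\ge0$ and $\operatorname{tr}S_K\ge0$.

For (b), let $S=\Sigma_1^{1/2}$, $K=T+1$ and $\mathbf E=T^{-1/2}S\sum_{t=1}^T\xi_t$, where the $\xi_t$ are independent and uniform on $\{-1,1\}^d$. Reveal $\xi_k$ at stage $k+1$. Then $S_k=r_kS$ with $r_k^2=(T-k+1)/T$, and $\Delta_k:=p_{k+1}-p_k=T^{-1/2}S\xi_k$.

Take any adapted $w_k\in\mathcal U_k$. Put $x_k=w_k-p_k$, $\psi(x)=\frac12x^\top S^+x$ and $a_k=\mathbb E\psi(x_k)$. Then
$$
\mathbb E\psi(x_k-\Delta_k)=a_k+\frac{\operatorname{tr}S}{2T},\qquad|\nabla\psi(x_k-\Delta_k)|\le\kappa_k:=\delta r_k+\sqrt{d/T}.
$$
Since $x_{k+1}=x_k-\Delta_k+(w_{k+1}-w_k)$, convexity of $\psi$ gives
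$$
\mathbb E|w_{k+1}-w_k|\ge\kappa_k^{-1}\Big(\frac{\operatorname{tr}S}{2T}+a_k-a_{k+1}\Big).
$$
The $\kappa_k$ decrease, $a_k\ge0$ and $a_{T+1}=0$. Summation by parts therefore gives $\sum_{k\le T}(a_k-a_{k+1})/\kappa_k\ge0$. The expected movement is thus at least $\frac{\operatorname{tr}S}{2T}\sum_{k\le T}\kappa_k^{-1}$. By Fatou's lemma, its lower limit as $T\to\infty$ is at least
$$
\frac{\operatorname{tr}S}{2\delta}\int_0^1t^{-1/2}\,dt=\frac{\operatorname{tr}S}{\delta}.\qquad∎
$$

The next lemma converts movement into regret. It parallels the continuity bound of Lattimore and Hutter (2011).

**Lemma S2.** *Let $w_k=w_k(\mathbf H_k)$ be bounded weights that sum to one, and let $\pi$ maximize $w_k^\top y_k^\pi(a)$ at every stage. Then, with $M=\sqrt d/2$,*
$$
V_k^{\rm opt}-V_k^\pi\le M\,\mathbb E_k^{\rm opt}\Big[\sum_{j=k}^{K-1}|w_{j+1}-w_j|+|w_K-p_K|\Big]+M\,\mathbb E_k|\mathbf E-w_k|.
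$$

**Proof.** Subtracting $\frac12\mathbf 1$ from $\mathbf Y$ changes neither decisions nor regret, so assume $|\mathbf Y|\le M$. For $j<K$, the choice of $\pi_j$ and (1) give
$$
w_j^\top v_j^\pi\ge\mathbb E_j^{\rm opt}[w_j^\top v_{j+1}^\pi]\ge\mathbb E_j^{\rm opt}\big[w_{j+1}^\top v_{j+1}^\pi-M|w_{j+1}-w_j|\big].
$$
At the last stage, (A2) gives $w_K^\top v_K^\pi\ge V_K^{\rm opt}-M|w_K-p_K|$. Also $V_k^\pi\ge w_k^\top v_k^\pi-M\,\mathbb E_k|\mathbf E-w_k|$, because $v_k^\pi=\mathbb E_k^\pi\mathbf Y$. Chaining these inequalities proves the claim. ∎

**Proof of Theorem 4.3.** For $c$ as in (2), the lazy policy has $w_k^\top c\le0$. Thus $p_k^\top c\le-z_k^\top S_kc\le\delta|S_kc|$, which is (2).

Write $t_j=\operatorname{tr}S_j$. Then $\Psi_k\le\delta^2t_k/2$ and $|w_j-p_j|\le\delta t_j$. Apply Lemma S1 under $\pi^{\rm opt}$ from stage $k$ onwards. The first expectation in Lemma S2 is at most
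$$
\frac{\delta t_k}2+\Big(\frac1\delta+\frac{3\delta}2\Big)(t_k-\mathbb E_k^{\rm opt}t_K)+\delta\,\mathbb E_k^{\rm opt}t_K\le\Big(\frac1\delta+2\delta\Big)t_k.
$$
The second is at most $\sqrt{\operatorname{tr}\Sigma_k}+\delta t_k\le(1+\delta)t_k$. Adding the two gives the bound. ∎

**Proof of Theorem 4.4.** *Upper bound.* Take $w_k=p_k$ in Lemma S2. By orthogonality of martingale increments and Cauchy–Schwarz, the plug-in policy has regret at most
$$
M(\sqrt{K-1}+1)\sqrt{\operatorname{tr}\Sigma_1}\le s\sqrt K.
$$
Next, $\operatorname{tr}S_1\le\sqrt{d\operatorname{tr}\Sigma_1}\le s$. By Theorem 4.3, the lazy policy with tolerance $\delta'=\min(\delta,1)>0$ has regret at most $5s\sqrt d/(2\delta')$. Both policies are $\delta$-faithful, and regret never exceeds $1$.

*Lower bound.* We use Hadamard directions, as Bubeck et al. (2020) do for chasing. Let $L$ be the largest power of two with $L\le d$. Let $b_0,\dots,b_{L-1}$ be the rows of an $L\times L$ Hadamard matrix whose first row $b_0$ consists of ones, padded with zeros to length $d$.

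Put $n=1+\lfloor1/(4\delta^2)\rfloor$, with $n=K$ if $\delta=0$ and $n=1$ if $\delta=\infty$. In all cases $\delta\sqrt{n-1}\le1/2$. Set
$$
T=\min\{K-1,(L-1)n\},\qquad\varepsilon=\min\{1/T,\,s/\sqrt{2T}\},\qquad c_t=\tfrac12+t\varepsilon/24.
$$
Choose $i(1),\dots,i(T)\in\{1,\dots,L-1\}$, using each index at most $n$ times. With independent uniform signs $\xi_t$, let
$$
\mathbf E=\frac1L\Big(b_0+\varepsilon\sum_{t=1}^T\xi_tb_{i(t)}\Big).
$$
This lies in the simplex because $\varepsilon T\le1$. Also $d\operatorname{tr}\Sigma_1=d\varepsilon^2T/L\le s^2$.

Continuing at stage $t\le T$ reveals $\mathbf W_{t+1}=\xi_t$, and stopping is compulsory at stage $T+1$. Stopping at stage 1 gives $\mathbf Y=c_2\mathbf 1$. Stopping at stage $t+1$, for $1\le t\le T$, gives
$$
\mathbf Y=c_t\mathbf 1+\frac{\xi_t}8\Big\{b_{i(t)}-(p_t^\top b_{i(t)})\mathbf 1\Big\}\in[0,1]^d. \tag{10}
$$
Seen from stage $t$, the vector (10) has mean $c_t\mathbf 1$. At stage $t+1$ it is known. Its utility then has posterior mean $c_t+\varepsilon/8$ and posterior standard deviation at most $\varepsilon\sqrt{n-1}/8$.

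Suppose a $\delta$-faithful regime stops at stage $t+2$ whenever it reaches it, where $t\ge1$. Then continuing at stage $t+1$ has forecast $c_{t+1}\mathbf 1$. The forecast for stopping is better in posterior mean by
$$
\frac\varepsilon8-\frac\varepsilon{24}=\frac\varepsilon{12}>\frac{\varepsilon}{16}\ge\delta\,\frac{\varepsilon\sqrt{n-1}}8 .
$$
So the regime must stop at stage $t+1$. By induction it stops at stage 2. It then also stops at stage 1, since $c_2>c_1$, and has value $c_2$.

Waiting until stage $T+1$ has value $c_T+\varepsilon/8$. The regret is therefore at least
$$
\frac{(T+1)\varepsilon}{24}\ge\frac1{24}\min\{1,s\sqrt{T/2}\}.
$$
Finally, $K-1\ge K/2$, $L-1\ge d/4$ and $n\ge1/\{4\min(\delta,1)^2\}$ for $\delta>0$, while $T=K-1$ for $\delta=0$. Thus $T\ge\frac1{16}\min\{K,d/\min(\delta,1)^2\}$. Since $24\sqrt{32}<140$, the lower bound follows. ∎

### S1.3 Application to the BEST Study

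**Proof of Corollary 5.1.** (a) The matrix $\Sigma_1$ has rank at most two, so $\operatorname{tr}S_1\le s\sqrt{2/3}$. Theorem 4.3 bounds the regret by $5s/(\sqrt2\,\delta)\le4s/\delta$.

(b) Allow $0\le\delta\le1$, since $\delta=0$ gives the plug-in policy. Use the preference, questionnaires and constants $c_t$ of the preceding proof, now with
$$
L=2,\quad b=b_1=(1,-1,0),\quad i(t)\equiv1,\quad T=K-1,\quad\varepsilon=\min\{1/(2T),\,s/\sqrt{2T}\}.
$$
Each $\mathcal U_k$ is a segment, and it lies in the simplex because $\varepsilon(T+\delta\sqrt T)\le1$. The minimum of $e^\top b$ over $\mathcal U_{t+1}$ is $a_t+\varepsilon\xi_t$, where $a_t=p_t^\top b-\delta\varepsilon\sqrt{T-t}\in[-1,1]$ is known at stage $t$.

Let stopping give $c_2\mathbf 1+b/8$ at stage 1, and
$$
c_t\mathbf 1+b/8+\xi_t(b-a_t\mathbf 1)/8\in[0,1]^3
$$
at stage $t+1$. Every forecast has a nonnegative coefficient on $b$, so the robust policy evaluates all of them at the endpoint minimizing $e^\top b$. If it stops at stage $t+2$, then continuing at stage $t+1$ has forecast $c_{t+1}\mathbf 1+b/8$. At that endpoint, stopping is better by $\varepsilon/12$. As before, the policy stops at stage 1 and has regret at least $T\varepsilon/24\ge\min\{1,s\sqrt K\}/48$.

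(c) Let $\varepsilon=\min\{1/K,s/\sqrt2\}$ and $\mathbf E=(1-\varepsilon)\mathbf 1/3+\varepsilon e_J$, where $e_J$ is a uniformly chosen coordinate vector. Then $3\operatorname{tr}\Sigma_1=2\varepsilon^2\le s^2$. The questionnaires are uninformative.

Let $u_1=(1,0,-1)$, and obtain $u_{k+1}$ from $u_k$ by a cyclic left shift. Then $u_k-u_{k+1}$ has two entries equal to $1$. Stopping at stage $k$ gives
$$
\mathbf Y=(\tfrac14+k\varepsilon/8)\mathbf 1+u_k/4\in[0,1]^3,
$$
and stopping is compulsory at stage $K$. Two of the three preference types prefer stopping at $k$ to stopping at $k+1$, by $\varepsilon/8$. By backward induction, the modal policy stops at stage 1. Since $p_1^\top u_k=0$, its regret is $(K-1)\varepsilon/8\ge\min\{1,sK\}/48$. ∎
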